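# How Much Smoothness Survives a Long Horizon? A Sharp Exponent for Convex Stochastic Optimal Control and Its Neural Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many derivatives of the solution to a smooth, strongly convex stochastic optimal control problem remain bounded as the horizon grows. For fully actuated linear systems with additive noise, the answer is an explicit exponent $s_*(\kappa)$ that depends only on the condition number $\kappa$ of the costs. The optimal cost-to-go functions have horizon-independent Hölder bounds of every order below $s_*(\kappa)$ and, in general, of no order above it. The exponent is infinite exactly when $\kappa\le 5+4\sqrt2$, and it equals $2+\Theta(\kappa^{-1/2})$ for large $\kappa$. Without noise, all derivatives remain bounded for every $\kappa$. We also show that, with $d\ge2$ state variables, the best horizon-independent rate at which one-hidden-layer networks approximate the optimal control functions has exponent exactly $(s_*(\kappa)-1)/(d-1)$. Thus long horizons can restore the curse of dimensionality even when the data are infinitely differentiable.

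**Keywords:** stochastic optimal control, long horizon, regularity of optimal control functions, condition number, neural networks.

## 1 Introduction

Error bounds for neural controllers are often obtained in two steps: one shows that the optimal feedback is smooth, and then one applies an approximation theorem. Gnecco and Sanguineti [4] follow this route for $N$-stage stochastic problems with smooth convex costs and $d$ state variables. They propagate about $d/2$ derivatives through the Dynamic Programming (DP) equation and obtain an error $Cn^{-1/2}$ with $n$ sigmoidal units. The constant $C$ comes from a backward induction with $N$ steps, and its dependence on $N$ is left unspecified.

This dependence decides whether networks of a fixed size remain adequate when the horizon is extended. We therefore ask: *if the data have uniformly bounded derivatives of all orders, how many derivatives of the solution stay bounded as $N\to\infty$?*

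We answer this question for the dynamics $x_{t+1}=u_t+\xi_t$. The system has no instability of its own, and the noise is additive and bounded. Nevertheless, the optimal feedback can amplify perturbations along rare sequences of disturbances. We compute the largest possible effect of this amplification on smoothness, and we determine the resulting rate of neural approximation.

The closest earlier work concerns discounted problems in economics. Santos [14] proved that interior optimal policies of strongly concave problems are $\mathcal C^1$. Araujo [1] and Santos [15] showed by examples that higher differentiability can fail. Blume, Easley, and O'Hara [2] used noise to *gain* differentiability. In control theory, exponential decay of perturbations is known for deterministic problems [8, 11], and in mean square for stochastic linear-quadratic problems [16]. Recent bounds for stochastic control either establish Hölder exponents at most one [17] or assume a Fourier condition on the optimal policy [5]. To our knowledge, the loss of smoothness caused by additive noise in undiscounted problems, its sharp exponent, and the threshold $5+4\sqrt2$ are new.

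Our examples use the idea of Boldrin and Montrucchio [3] of prescribing an optimal policy through a quadratic penalty. The network lower bound also uses a theorem of Konovalov, Leviatan, and Maiorov [7] on radial functions.

Section 2 sets out the model. Section 3 defines the exponent and states the smoothness results. Section 4 treats neural approximation, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 The model

Consider the system
$$x_{t+1}=u_t+\xi_t,\qquad x_t\in X\subset\mathbb R^d,\quad u_t\in U\subset\mathbb R^d, \tag{1}$$
where the random vectors $\xi_t$ are independent. A linear system with additive noise and an invertible input matrix takes this form when the noise-free successor state is used as the control.

We are given stage costs $h_0,h_1,\dots$ and a final cost $h_{\rm fin}$. For horizon $N$, the optimal cost-to-go functions satisfy
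$$J^\circ_{N,N}=h_{\rm fin},\qquad J^\circ_{t,N}(x)=\min_{u\in U}\big\{h_t(x,u)+\mathbb E\,J^\circ_{t+1,N}(u+\xi_t)\big\}. \tag{2}$$
The minimizer $g^\circ_{t,N}(x)$ is the optimal closed-loop control function.

We regard the $j$-th derivative $\nabla^j$ as a multilinear map, with its Euclidean operator norm. For $s=k+\alpha$, with $k$ an integer and $0<\alpha\le1$, the class $\mathcal C^s$ consists of the functions whose $k$-th derivative is $\alpha$-Hölder continuous.

## 3 Smoothness uniformly in the horizon

The following is a quantitative version of [4, Assumption 3.1] for the system (1). It does not require the noise to have a density.

**Assumption 3.1** *Let $\kappa>1$.*

*(i) $X$ and $U$ are compact and convex with nonempty interiors, and $U+\xi_t\subseteq X$ almost surely.*

*(ii) The costs are $\mathcal C^\infty$. The Hessians of $h_t$, jointly in $(x,u)$, and of $h_{\rm fin}$ have all their eigenvalues in $[1,\kappa]$.*

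*(iii) For each $j\ge3$, the $j$-th derivatives of all the costs are bounded by a constant $M_j$.*

*(iv) $g^\circ_{t,N}(x)\in{\rm int}(U)$ whenever $t<N$ and $x\in{\rm int}(X)$.*

Put
$$\psi(a)=(a-1)(\kappa-a),\qquad \chi(b)=(b+1)(b+\kappa).$$
For $1<b<a<\kappa$, let
$$p(a,b)=\frac{b-1}{a-1},\qquad \rho(a,b)=\sqrt{\frac{\psi(a)}{\chi(b)}}.$$
The critical exponent is
$$s_*(\kappa):=\inf\left\{\frac{\log(1/p(a,b))}{\log\rho(a,b)}\ :\ 1<b<a<\kappa,\ \ \rho(a,b)>1\right\}, \tag{3}$$
with $\inf\emptyset=\infty$.

To interpret (3), suppose that the noise leads with probability $p$ to a region where the cost-to-go has curvature $a$, and otherwise to a region where it has curvature $1$. The mean curvature is then $b$. In the first region, the optimal feedback can stretch distances by the factor $\rho$. The ratio in (3) solves $p\rho^s=1$, which is the moment equation familiar from Kesten's theory of random recursions [6].

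**Proposition 3.1** *One has $s_*(\kappa)=\infty$ if and only if $\kappa\le5+4\sqrt2$. Moreover, $s_*(\kappa)\ge2+7.6/\sqrt\kappa$ for all $\kappa$, and $s_*(\kappa)\le2+8.2/\sqrt\kappa$ for large $\kappa$. If $\kappa\ge150$, then $s_*(\kappa)<3$.*

The first theorem controls moments of perturbations of optimal trajectories. By a *perturbation* we mean either of the following sequences, for optimal trajectories starting in ${\rm int}(X)$:

- the difference $\delta_t=x_t-x_t'$ of two trajectories driven by the same noise;
- a solution of the linearized equation $\delta_{t+1}=\nabla g^\circ_{t,N}(x_t)\delta_t$.

**Theorem 3.1** *Let Assumption 3.1 hold and let $2<s<s_*(\kappa)$. There is $\lambda\in(0,1)$, depending only on $\kappa$ and $s$, such that every perturbation satisfies*
$$\mathbb E\|\delta_t\|^s\le\kappa^s\lambda^{t-1}\|\delta_0\|^s,\qquad 0\le t\le N. \tag{4}$$
*If the $\xi_t$ are deterministic, this holds for every $s>2$.*

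Decay of the $s$-th moment yields smoothness of order $s$.

**Theorem 3.2** *Let Assumption 3.1 hold and let $2<s=k+\alpha<s_*(\kappa)$, with $k$ an integer and $0<\alpha\le1$. There is a constant $C$, depending only on $\kappa,s,M_3,\dots,M_{k+1}$, such that, for all $t<N$ and $x,x'\in X$,*
$$\|\nabla^jJ^\circ_{t,N}(x)\|\le C\quad(2\le j\le k),\qquad \|\nabla^kJ^\circ_{t,N}(x)-\nabla^kJ^\circ_{t,N}(x')\|\le C\|x-x'\|^\alpha.$$
*The same bounds hold for $g^\circ_{t,N}$ with the orders of differentiation lowered by one. If the $\xi_t$ are deterministic, these conclusions hold for every $s>2$.*

In particular, $C$ does not depend on the horizon, the dimension, or the law of the noise. The next theorem shows that the exponent is sharp, even for time-invariant data.

**Theorem 3.3** *Let $d\ge2$ and $s>s_*(\kappa)$. There is a problem satisfying Assumption 3.1, with time-invariant stage cost and identically distributed noise, for which $g^\circ_{0,N}$ converges uniformly to a function outside $\mathcal C^{s-1}(X)$. Consequently,*
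$$\|g^\circ_{0,N}\|_{\mathcal C^{s-1}(X)}\to\infty\qquad\text{as }N\to\infty.$$

In this example, and in that of Theorem 4.3 below, the noise is a scalar variable with a $\mathcal C^\infty$ density, acting on one coordinate. Both examples satisfy [4, Assumption 3.1] for every degree of smoothness.

## 4 Neural approximation uniformly in the horizon

Throughout this section, $d\ge2$. A sigmoid is a bounded measurable function $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A network with $n$ units is a function
$$x\mapsto c_0+\sum_{i=1}^nc_i\,\sigma(\langle w_i,x\rangle+\theta_i). \tag{5}$$

**Definition 4.1** *The horizon-uniform approximation error is*
$$e_n(\sigma):=\sup_{0\le t<N<\infty}\ \inf_{\tilde g}\ \sup_{x\in X}\|g^\circ_{t,N}(x)-\tilde g(x)\|,$$
*where each component of $\tilde g$ has the form (5). The parameters are unrestricted and may depend on $t$ and $N$.*

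We use the following known result.

**Theorem 4.1** ([9, 10]; see also [13]) *There is a smooth increasing sigmoid $\sigma_0$ such that, on any ball in $\mathbb R^d$, every polynomial of degree at most $K\ge1$ is a uniform limit of networks with $C_dK^{d-1}$ units. For the logistic sigmoid, the same is true with $C_dK^d$ units.*

**Theorem 4.2** *Let Assumption 3.1 hold and let $2<s<s_*(\kappa)$. Then*
$$e_n(\sigma_0)=O\big(n^{-(s-1)/(d-1)}\big).$$
*For the logistic sigmoid, $e_n=O(n^{-(s-1)/d})$.*

**Proof.** By Theorem 3.2, the functions $g^\circ_{t,N}$ form a bounded subset of $\mathcal C^{s-1}(X)$. Since $X$ is a convex body, they have extensions with uniformly bounded norms to a ball containing it. Jackson's theorem approximates these extensions by polynomials of degree $K$ with error $O(K^{-(s-1)})$. Now apply Theorem 4.1. □

No sigmoid achieves a better exponent.

**Theorem 4.3** *Let $s>s_*(\kappa)$. There is a problem satisfying Assumption 3.1 such that, for every sigmoid $\sigma$,*
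$$\limsup_{n\to\infty}\ n^{(s-1)/(d-1)}\,e_n(\sigma)=\infty.$$

Comparing these exponents with $1/2$ settles the question about the constants in [4, Theorem 4.2], apart from a borderline case.

**Corollary 4.1** *If $d<2s_*(\kappa)-1$, then $e_n(\sigma_0)=O(n^{-1/2})$ for every problem satisfying Assumption 3.1. If $d>2s_*(\kappa)-1$, there is such a problem for which no sigmoid gives the rate $n^{-1/2}$ with a horizon-independent constant. The latter case includes all $\kappa\ge150$ and $d\ge5$.*

## 5 Discussion

For $\kappa\le5+4\sqrt2$, and for all deterministic problems in the class, the horizon-uniform error decays faster than any power of $n$. Above the threshold, its worst-case exponent is finite and inversely proportional to $d-1$.

The upper bounds also control performance. The objective in (2) has zero gradient at the optimal control, and its Hessian in $u$ is at most $2\kappa I$. Hence a control error $\varepsilon$ increases it by at most $\kappa\varepsilon^2$. Projecting the network outputs onto $U$ and telescoping (2) gives a loss per stage of order $e_n^2$.

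It matters that the noise may act on fewer than $d$ directions, as it may in [4]. If the $\xi_t$ have a common smooth, compactly supported density on $\mathbb R^d$, then the Hessian of the expectation in (2) is the convolution of a bounded function with a fixed smooth kernel. All its derivatives are then bounded, with constants that depend on the density.

We have not treated the endpoint $s=s_*(\kappa)$, underactuated systems, or the bilinear systems also considered in [4]. For the logistic sigmoid, a gap remains between the denominators $d$ and $d-1$. Theorem 4.3 says nothing about deeper networks.

## Appendix

**Proof of Proposition 3.1.** The supremum of $\rho(a,b)^2$ is $(\kappa-1)^2/(8(\kappa+1))$. It exceeds $1$ exactly when $\kappa>5+4\sqrt2$. Next,
$$p\rho^2=\frac{b-1}{b+1}\cdot\frac{\kappa-a}{\kappa+b}<1,\qquad \frac{\log(1/p)}{\log\rho}=2+\frac{-\log(p\rho^2)}{\log\rho}. \tag{6}$$
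Since $\rho^2\le a/(b+1)$,
$$-\log(p\rho^2)\ge\frac2{b+1}+\frac a\kappa\ge2\sqrt{2/\kappa}\ \rho.$$
The lower bound follows from $\rho/\log\rho\ge e$ and $2\sqrt2\,e>7.6$.

For $a=4\sqrt\kappa$ and $b=\sqrt\kappa/2$, the last fraction in (6) is $(17/\log8+o(1))/\sqrt\kappa$, and $17/\log8<8.2$. Finally, for $\kappa\ge150$, the choice $(a,b)=(38,5)$ gives $p=4/37$ and $\rho^2\ge4144/930$, so $p\rho^3>1$. □

From now on we omit the superscript $\circ$, and also $N$ when it is fixed. Put
$$W_t(u)=\mathbb E\,J_{t+1}(u+\xi_t),\qquad Q_t(x,u)=h_t(x,u)+W_t(u),\qquad G_t=\nabla g_t.$$
By backward induction and the implicit function theorem, $J_t$ is convex, and $J_t$ and $g_t$ are smooth on ${\rm int}(X)$. For fixed $N$ their derivatives are bounded and extend to $X$. The optimality and envelope conditions read
$$\nabla h_t(x,g_t(x))=\big(\nabla J_t(x),\,-\nabla W_t(g_t(x))\big). \tag{7}$$
Differentiation gives
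$$\nabla^2Q_t\,(w,G_tw)=(\nabla^2J_t\,w,\,0). \tag{8}$$
Thus $\nabla^2J_t[w,w]$ is the minimum over $w'$ of $\nabla^2Q_t[(w,w'),(w,w')]$. It follows that
$$I\preceq\nabla^2J_t\preceq\kappa I,\qquad \nabla^2_{uu}Q_t\succeq2I,\qquad \|G_t\|\le\kappa. \tag{9}$$

**Proof of Theorem 3.1.** For the two kinds of perturbation, set respectively
$$q_t=\nabla J_t(x_t)-\nabla J_t(x_t')\qquad\text{or}\qquad q_t=\nabla^2J_t(x_t)\delta_t.$$
Let $\mathbb E_t$ denote conditioning on $\xi_0,\dots,\xi_{t-1}$. Because the noise is additive, these variables already determine $\delta_{t+1}$. Write $\bar q_t=\mathbb E_tq_{t+1}$. By (7),
$$(q_t,-\bar q_t)=H_t(\delta_t,\delta_{t+1}),$$
where $H_t$ is a Hessian of $h_t$ or an average of such Hessians. Since $(H_t-I)(\kappa I-H_t)\succeq0$,
$$\langle\bar q_t+\delta_{t+1},\,\bar q_t+\kappa\delta_{t+1}\rangle\le\langle q_t-\delta_t,\,\kappa\delta_t-q_t\rangle. \tag{10}$$

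Let $a_t=\langle q_t,\delta_t\rangle/\|\delta_t\|^2$, with $a_t=1$ if $\delta_t=0$, and let $b_t=\mathbb E_ta_{t+1}$. Both lie in $[1,\kappa]$ by (9). The vector $q_t-a_t\delta_t$ is orthogonal to $\delta_t$ and can only decrease the right side of (10). The vector $\bar q_t-b_t\delta_{t+1}$ is orthogonal to $\delta_{t+1}$ and can only increase the left side. Therefore
$$\chi(b_t)\|\delta_{t+1}\|^2\le\psi(a_t)\|\delta_t\|^2. \tag{11}$$

Define
$$\lambda=\max_{a,b\in[1,\kappa]}\ \frac{(b-1)(\kappa-a)}{\chi(b)}\left(\frac{\psi(a)}{\chi(b)}\right)^{s/2-1}.$$
The first factor is less than $1$. So the product is less than $1$ if $b=1$ or $\psi(a)\le\chi(b)$. In the remaining case, $1<b<a<\kappa$ and $\rho(a,b)>1$. The product then equals $p(a,b)\rho(a,b)^s$, which is less than $1$ because $s<s_*$. By compactness, $0<\lambda<1$.

For $b>1$, the definition of $\lambda$ gives
$$\psi(a)^{s/2}\le\lambda\,\frac{a-1}{b-1}\,\chi(b)^{s/2}.$$
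The right side is affine in $a$, so
$$\mathbb E_t\,\psi(a_{t+1})^{s/2}\le\lambda\,\chi(b_t)^{s/2}. \tag{12}$$
This also holds when $b_t=1$, since then $a_{t+1}=1$ almost surely.

By (11) and (12), the quantity $Z_t=\psi(a_t)^{s/2}\|\delta_t\|^s$ satisfies $\mathbb E_tZ_{t+1}\le\lambda Z_t$. Also $\|\delta_{t+1}\|^s\le Z_t$ and $Z_0\le\kappa^s\|\delta_0\|^s$. This proves (4).

In the deterministic case $b_t=a_{t+1}$, and
$$\frac{\psi(a)}{\chi(a)}=\frac{\kappa+1-(a+\kappa/a)}{\kappa+1+(a+\kappa/a)}\le\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.$$
Hence (12) holds for every $s$ with $\lambda=\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^s$. □

**Proof of Theorem 3.2.** All bounds below depend only on the quantities listed in the statement. We repeatedly use the fact that a bounded Lipschitz function is $\alpha$-Hölder.

We argue by induction on $k$. We may assume that $\nabla^jJ_t$ is bounded for $2\le j\le k$. For $k=2$ this is (9), and for $k\ge3$ it follows from the theorem with exponent $(k-1)+1$. The same bounds hold for $W_t$. Implicit differentiation of $\nabla_uQ_t(x,g_t(x))=0$ then bounds $\nabla^jg_t$ for $1\le j\le k-1$.

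Fix $x,x'\in{\rm int}(X)$, and let $u,u'$ and $G,G'$ be the corresponding values of $g_t$ and $G_t$.

*Case $k=2$.* Evaluate $\nabla^2Q_t(x,u)-\nabla^2Q_t(x',u')$ on the pair of vectors $(w,Gw)$ and $(w',G'w')$. By (8) and symmetry,
$$\big(\nabla^2J_t(x)-\nabla^2J_t(x')\big)[w,w']=\big(\nabla^2W_t(u)-\nabla^2W_t(u')\big)[Gw,G'w']+O\big(\|x-x'\|^\alpha\|w\|\|w'\|\big). \tag{13}$$
The error term comes from $\nabla^2h_t$.

*Case $k\ge3$.* Write $[w]^k$ for evaluation on $k$ copies of $w$. Differentiate the identity $\nabla^2J_t[w]^2=\nabla^2Q_t[(w,G_tw)]^2$ in the direction $w$. The terms containing $\nabla^2g_t$ vanish by (8), so
$$\nabla^3J_t[w]^3=\nabla^3Q_t[(w,G_tw)]^3.$$
After $k-3$ further differentiations,
$$\nabla^kJ_t(x)[w]^k=\nabla^kW_t(u)[Gw]^k+R_t(x)[w]^k.$$
Here $R_t$ is a fixed finite sum of compositions of $\nabla^jh_t$ with $3\le j\le k$, $\nabla^jW_t$ with $3\le j\le k-1$, and $\nabla^jg_t$ with $1\le j\le k-2$. All these factors, including $G_t$, are bounded and Lipschitz. Since $\nabla^kW_t$ is bounded,
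$$\big(\nabla^kJ_t(x)-\nabla^kJ_t(x')\big)[w]^k=\big(\nabla^kW_t(u)-\nabla^kW_t(u')\big)[Gw]^k+O\big(\|x-x'\|^\alpha\|w\|^k\big). \tag{14}$$

*Iteration.* By shifting time, it suffices to treat the initial stage. Run optimal trajectories from $x$ and $x'$ with the same noise. Let $w_t$ and $w_t'$ solve the two linearized equations from a unit vector $w$. When $k\ge3$, set $w_t'=w_t$ instead. Iterating (13) or (14) up to the final cost gives
$$\big|\big(\nabla^kJ_0(x)-\nabla^kJ_0(x')\big)[w]^k\big|\le C\sum_{t=0}^N\mathbb E\Big\{\|x_t-x_t'\|^\alpha\|w_t\|^{k-1}\|w_t'\|\Big\}.$$
The three exponents add up to $s$. By Hölder's inequality and Theorem 3.1, the right side is at most $C\|x-x'\|^\alpha\sum_t\lambda^t$. Polarization gives the Hölder bound for $\nabla^kJ_0$.

Finally, implicit differentiation expresses $\nabla^{k-1}g_t$ through $(\nabla^2_{uu}Q_t)^{-1}$ and $\nabla^jQ_t$, $2\le j\le k$, evaluated at $(x,g_t(x))$. These are all bounded and $\alpha$-Hölder. □

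The two lower bounds share a construction in which the noise plays the role of a discount factor.

Fix $s>s_*(\kappa)$. Choose $a,b$ as in (3) with $p(a,b)\rho(a,b)^s>1$. Take $\mu\in(1,b)$ close to $1$, take $\rho\in(1,\rho(a,b))$ close to $\rho(a,b)$, and put $p=(b-\mu)/(a-\mu)$. By (6), we can arrange that
$$b=pa+(1-p)\mu,\qquad p\rho^2<1<p\rho^s,\qquad \beta:=\frac{\log(1/p)}{\log\rho}\notin\mathbb Z. \tag{15}$$
The inequality $\rho^2<\psi(a)/\chi(b)$ is exactly the condition for the existence of $\gamma$ with
$$\frac{\rho^2}{\kappa-a}+\frac1{\kappa+b}<\frac1\gamma<\frac1{b+1}-\frac{\rho^2}{a-1}.$$
Fix such a $\gamma$, and note that $2<\gamma<\kappa+b$.

Let $H(r)$ be the Hessian in $(y,v)$ of $\frac a2y^2-\frac b2v^2+\frac\gamma2(v-ry)^2$. Then
$$\det(H(r)-I)=\gamma(a-1)(b+1)\Big(\frac1{b+1}-\frac1\gamma-\frac{r^2}{a-1}\Big),$$
$$\det(\kappa I-H(r))=\gamma(\kappa-a)(\kappa+b)\Big(\frac1\gamma-\frac1{\kappa+b}-\frac{r^2}{\kappa-a}\Big).$$
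For $|r|\le\rho$, each of these two matrices has a positive determinant and a positive diagonal entry. Hence
$$I\prec H(r)\prec\kappa I\qquad(|r|\le\rho). \tag{16}$$
Fix also a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma 5.1** *Let $d\ge2$ and $Y\ge2$. Let $\ell_0,\ell_1,\dots$ be drawn from a finite set of smooth nonnegative functions on $[-Y,Y]^2$ such that:*

*(a) the Hessian of $k_t(y,v):=\frac a2y^2-\frac b2v^2+\ell_t(y,v)$ has its eigenvalues in $(1,\kappa)$;*

*(b) $\min_v\ell_t(y,v)\le1-p$ and $\ell_t(y,\pm Y)>1$ for every $y$.*

*Define $V_{N,N}=0$ and*
$$V_{t,N}(y)=\min_{|v|\le Y}\{\ell_t(y,v)+pV_{t+1,N}(v)\}.$$
*Write $x=(y,\bar x)$ and $u=(v,\bar u)$ with $y,v\in\mathbb R$. There is a problem satisfying Assumption 3.1, with $U=[-Y,Y]^d\subset X$ and identically distributed noise, such that, up to additive constants,*
$$W_{t,N}(u)=\tfrac b2v^2+pV_{t+1,N}(v)+\tfrac\mu2\|\bar u\|^2, \tag{17}$$
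$$J_{t,N}(x)=\tfrac a2y^2+V_{t,N}(y)+\tfrac\mu2\|\bar x\|^2\qquad\text{for }x\in[-Y,Y]^d. \tag{18}$$
*Its stage cost is time-invariant if $\ell_t$ is.*

**Proof.** Let $\zeta$ have mean zero and a smooth density supported in some interval $[-\bar\zeta,\bar\zeta]$, with $\Pr(\zeta\ge2)=p$ and $\Pr(\zeta\le-2)=1-p$. For $R\ge2Y$, let the $\xi_t$ be independent copies of $(0,\dots,0,R\zeta)$, and let
$$X=[-Y,Y]^{d-1}\times[-Y-R\bar\zeta,\ Y+R\bar\zeta].$$
Denote the last coordinate of $x$ by $x^{(d)}$, and put $\theta=\omega(-2x^{(d)}/R)$. Define
$$h_t=\theta\,k_t(y,v)+(1-\theta)\tfrac\mu2(y^2+v^2)+\tfrac\mu2\big(\|\bar x\|^2+\|\bar u\|^2\big),$$
$$h_{\rm fin}=\tfrac12\big(\theta a+(1-\theta)\mu\big)y^2+\tfrac\mu2\|\bar x\|^2.$$
With $\theta$ frozen, the Hessians have their eigenvalues in a fixed compact subset of $(1,\kappa)$. Derivatives of $\theta$ contribute $O(1/R)$. So items (i)–(iii) of Assumption 3.1 hold for large $R$.

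We claim that, up to a constant on each region, $J_t$ is given by the formula in (18) where $x^{(d)}\ge-R/2$, and by $\frac\mu2\|x\|^2$ where $x^{(d)}\le-R$. This is true for $t=N$. Suppose that it holds at stage $t+1$. For any control, the next state lies in the first region with probability $p$, and otherwise in the second. Then (15) and $\mathbb E\zeta=0$ give (17). Minimizing $h_t+W_t$ with $\theta=1$ and with $\theta=0$ proves the claim at stage $t$.

It remains to check (iv). The optimal $\bar u$ is $0$, and (b) gives $0\le V_{t,N}\le1$. Up to terms independent of $v$, the objectives for $\theta=1$ and $\theta=0$ are
$$\ell_t(y,v)+pV_{t+1,N}(v)\qquad\text{and}\qquad\tfrac{\mu+b}2v^2+pV_{t+1,N}(v).$$
Both are strictly convex in $v$, because $W_t$ is convex. Each has minimum at most $1$ and exceeds $1$ at $v=\pm Y$. For $0<\theta<1$, the objective is a convex combination of these two, so its minimizer lies between theirs. □

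Since $p<1$, the functions $V_{t,N}$ converge uniformly, as $N\to\infty$, to
$$V_t(y)=\inf\Big\{\sum_{i\ge0}p^i\ell_{t+i}(y_i,y_{i+1}):\ y_0=y,\ |y_i|\le Y\Big\}.$$
By (17) and strong convexity, $g_{t,N}$ converges uniformly as well.

Both examples use the *stretching cost*
$$\ell^{\rm s}(y,v)=\tfrac\gamma2\big(v-r(y,v)\,y\big)^2,\qquad r(y,v)=\rho\,\omega\!\left(\frac{2\log\|(y,v)\|}{\log Y}\right).$$
Here $r=\rho$ for $\|(y,v)\|\le\sqrt Y$, and $r=0$ for $\|(y,v)\|\ge Y$. For $j=1,2$ we have $\|(y,v)\|^j\|\nabla^jr\|=O(1/\log Y)$. So the Hessian in (a) is $H(r)+O(1/\log Y)$, and (a) holds for large $Y$ by (16). At $v=\pm Y$ we have $v-ry=\pm Y$. Hence $\min_v\ell^{\rm s}(y,v)=0$ by the intermediate value theorem, and (b) holds.

We also need a bound on the cost of leaving an orbit. Let the maps $F_t$ be $\rho$-Lipschitz, let $\hat y_{t+1}=F_t(\hat y_t)$, and let $(y_t)$ be any sequence with $y_0=\hat y_0$. Then
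$$|y_T-\hat y_T|\le\sum_{t<T}\rho^{T-1-t}|y_{t+1}-F_t(y_t)|.$$
The Cauchy–Schwarz inequality gives
$$\sum_{t<T}p^t\big(y_{t+1}-F_t(y_t)\big)^2\ge(1-p\rho^2)\,p^T\,(y_T-\hat y_T)^2. \tag{19}$$

**Proof of Theorem 3.3.** For large $Y$ and small $\epsilon>0$, Lemma 5.1 applies to the time-invariant cost
$$\ell(y,v)=\ell^{\rm s}(y,v)+\epsilon\big(1-\omega(|y|)\big).$$
We show that, for some $c_1,c_2>0$,
$$c_1y^\beta\le V_0(y)\le c_2y^\beta\qquad(0<y\le1). \tag{20}$$

For the upper bound, let $T$ be the largest integer with $\rho^Ty\le1$. The path $y_t=\rho^ty$ has zero cost before time $T$. Hence $V_0(y)\le p^T\le y^\beta/p$.

For the lower bound, let $T$ be the least integer with $\rho^Ty\ge3$, and consider any path from $y$. If $|y_t|\ge2$ for some $t\le T$, its cost is at least $\epsilon p^T$. Otherwise $r=\rho$ along its first $T$ steps, and $|y_T-\rho^Ty|\ge1$. Since $\gamma>2$, inequality (19) shows that its cost is at least $(1-p\rho^2)p^T$. As $p^T\ge p\,(y/3)^\beta$, this proves (20).

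Let $g=\lim_Ng_{0,N}$. Passing to the limit in (7) and (18) gives
$$ay+V_0'(y)=\partial_yh_0\big((y,0),g(y,0)\big).$$
If $g\in\mathcal C^{s-1}$, then $V_0\in\mathcal C^s$, so near $0$ it equals a polynomial plus $O(|y|^s)$. As $y\downarrow0$, it is then either $O(y^s)$ or comparable to an integer power of $y$. This contradicts (20), because $\beta<s$ and $\beta\notin\mathbb Z$.

Finally, a subsequence of $(g_{0,N})$ bounded in $\mathcal C^{s-1}$ would have its limit in that class. So the norms tend to infinity. □

A singularity at one point is not enough for Theorem 4.3. We will spread the singularities over many concentric spheres and use the next lemma, which is a form of a result in [7]. We include a proof.

Let $\mathcal P_K$ denote the polynomials of degree at most $K$. On a ball $B$ centred at $0$, let $\mathcal R_n$ denote the sums of $n$ square-integrable ridge functions $f_i(\langle w_i,x\rangle)$, with $\|w_i\|=1$. This set contains every network (5).

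**Lemma 5.2** *If $f\in L^2(B)$ is radial and $\binom{K+d-1}{d-1}\ge2n$, then*
$${\rm dist}_{L^2(B)}(f,\mathcal P_{2K})\le\sqrt2\ {\rm dist}_{L^2(B)}(f,\mathcal R_n).$$

**Proof.** Take $B$ to be the unit ball. Let $\mathcal V_k=\mathcal P_k\ominus\mathcal P_{k-1}$ in $L^2(B)$. Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$, with the $L^2$ norm of the uniform probability measure on the sphere.

We use two standard facts about the Gegenbauer polynomials $C_k^{d/2}$ (see [12]). For unit vectors $w$, the function $U_w(x)=C_k^{d/2}(\langle w,x\rangle)$ belongs to $\mathcal V_k$. Moreover, $\langle U_w,U_{w'}\rangle$ is a fixed positive multiple of the reproducing kernel $\mathcal K_k(w,w')$ of $\mathcal H_k$.

By the first fact, the $\mathcal V_k$-component of a ridge function with direction $w$ is a multiple of $U_w$. By the second, and since $\dim\mathcal V_k=\dim\mathcal H_k$, the map $U_w\mapsto\mathcal K_k(w,\cdot)$ extends to a multiple of an isometry from $\mathcal V_k$ onto $\mathcal H_k$. This map commutes with rotations, so it sends the component of $f$ to a constant. For odd $k$, that constant is zero.

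Let $k=2j>2K$ and $D=\dim\mathcal H_j\ge2n$. Let $P$ be the sum of the squares of an orthonormal basis of
$$\{q\in\mathcal H_j:\ q(w_1)=\dots=q(w_n)=0\}.$$
Then $P\in\mathcal H_k$ is orthogonal to each $\mathcal K_k(w_i,\cdot)$. On the sphere, $0\le P\le D$ and $\int P\ge D-n\ge D/2$. So the distance from $1$ to the span of these kernels is at least
$$\frac{\int P}{\|P\|_2}\ge\Big(\frac{\int P}{D}\Big)^{1/2}\ge\frac1{\sqrt2}.$$
Summing the squared errors over $k>2K$ proves the lemma. □

**Proof of Theorem 4.3.**

*Step 1: the problem.* Let $\Gamma=[\frac3{16},\frac5{16}]$. Choose smooth $1$-periodic functions $\tau$ and $\varphi$ such that:

- $|\tau|\le1$, $\tau=0$ on $[-\frac18,\frac18]$, and $\tau(y)=y$ on $\Gamma$;
- $0\le\varphi\le1$, $\varphi=0$ on $[-\frac38,\frac38]$, and $\varphi=1$ on $[\frac7{16},\frac9{16}]$.

Define the *folding cost*
$$\ell^{\rm f}(y,v)=\tfrac\gamma2\big(v-\epsilon\,\omega(|v|)\tau(y)\big)^2+\epsilon\varphi(y).$$
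The corresponding Hessian in Lemma 5.1(a) is $H(0)+O(\epsilon)$, uniformly on $\mathbb R^2$. Fix $\epsilon\le\frac14$ so small that $\epsilon|\tau'|\le1$ and that (a) and (b) hold for every $Y\ge2$.

Fix an integer $m>s$. Since $p\rho^s>1$, we can choose an integer $L$ such that
$$\Lambda:=\epsilon\rho^{L-1}\ge8(m+1),\qquad p^L\Lambda^s>4. \tag{21}$$
Then take $Y$ large, with $\sqrt Y\ge2L\rho^L$. Apply Lemma 5.1 with $\ell_t=\ell^{\rm f}$ when $t\equiv1\pmod L$, and $\ell_t=\ell^{\rm s}$ otherwise.

We now change the cost at stage $0$. Fix a smooth $z_0:[0,\infty)\to[-3,3]$ that is constant near $0$, is constant on $[1,\infty)$, and maps $[\frac14,\frac34]$ affinely onto $[-1,2]$. With $\nu=\mu+b>2$, put
$$h_0(x,u)=\tfrac\mu2\big(\|x\|^2+\|u\|^2\big)-\nu\,v\,z_0(\|x\|/Y).$$
Its Hessian is $\mu I+O(1/Y)$. By (17), the optimal control has $\bar u=0$, and $v$ minimizes
$$\tfrac\nu2(v-z)^2+pV_{1,N}(v),\qquad z=z_0(\|x\|/Y).$$
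Hence $|v|\le4$, and Assumption 3.1 still holds if $Y$ was chosen large enough.

For $|z|\le3$, let
$$\Phi(z)=\min_v\big\{\tfrac\nu2(v-z)^2+pV_1(v)\big\}.$$
The objective is strongly convex, so its minimizer $v^\circ(z)$ is unique and continuous, and
$$\Phi'(z)=\nu\,(z-v^\circ(z)). \tag{22}$$
The first component of $g_{0,N}$ converges uniformly to the radial function $f(x)=v^\circ(z_0(\|x\|/Y))$.

*Step 2: pointwise bounds on $\Phi$.* The number $\Phi(z)$ is the infimum of
$$\tfrac\nu2(y_1-z)^2+\sum_{t\ge1}p^t\ell_t(y_t,y_{t+1})$$
over all paths with $y_0=z$. Let $F_0$ be the identity. For $t\ge1$, let $F_t=\epsilon\tau$ at folding stages and $F_t(y)=\rho y$ at stretching stages. The orbit of $z$ under these maps satisfies $\hat y_{1+jL}=S^j(z)$, where $S=\Lambda\tau$. We claim the following.

(A) If $S^i(z)\in\Gamma+\mathbb Z$ for $0\le i<j$, and $S^j(z)\in[-\frac18,\frac18]+\mathbb Z$, then $\Phi(z)=0$.

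(B) If $S^j(z)\in[\frac{15}{32},\frac{17}{32}]+\mathbb Z$, then $\Phi(z)\ge c\,p^{1+jL}$, where $c=\min\{\epsilon,(1-p\rho^2)/32^2\}$.

In case (A), the orbit has zero cost at every stage, and it eventually stays at $0$.

For (B), put $T=1+jL$ and suppose that some path costs less than $cp^T$. Then $\ell_t(y_t,y_{t+1})<\frac14$ for $1\le t<T$. At a folding stage, this forces $|y_{t+1}|\le1$. At a stretching stage, it forces $|y_{t+1}|\le\rho|y_t|+1$. Thus $|y_t|\le L\rho^L$ for $2\le t\le T$, and every cutoff $\omega$ equals $1$ along these steps. By (19), $|y_T-\hat y_T|<\frac1{32}$, so $\varphi(y_T)=1$. Stage $T$ alone then costs at least $\epsilon p^T$, a contradiction.

*Step 3: finite differences of $\Phi$.* Call $E\subseteq\Gamma$ an interval of level $j\ge1$ if $S^i(E)\subset\Gamma+\mathbb Z$ for $i<j$, and $S^j$ maps $E$ affinely onto $\Lambda\Gamma$ with slope $\Lambda^j$. The interval $\Gamma$ has level $1$. The interval $\Lambda\Gamma$ contains at least $\Lambda/8-2\ge\Lambda/16$ integer translates of $\Gamma$. By induction, there are at least $(\Lambda/16)^{j-1}$ disjoint intervals of level $j$.

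By (21), there is an integer $i_0$ with $[i_0,i_0+m]\subseteq\Lambda\Gamma$. Put $\eta_j=\Lambda^{-j}/2$. Suppose that $z$ lies in an interval of level $j$ and that $S^j(z)\in[i_0,i_0+\frac1{32}]$. The points $z+i\eta_j$, $0\le i\le m$, lie in the same interval. Statement (A) applies to them for even $i$, and (B) applies for odd $i$.

All nonzero terms of the $m$-th forward difference $\Delta^m_{\eta_j}\Phi(z)$ therefore have the same sign, so
$$|\Delta^m_{\eta_j}\Phi(z)|\ge c\,p^{1+jL}.$$
These points $z$ form a set of measure at least $(\Lambda/16)^{j-1}\Lambda^{-j}/32$. Hence, for some $c'>0$ independent of $j$,
$$\|\Delta^m_{\eta_j}\Phi\|_{L^2(0,1)}\ge c'\,(p^L/4)^j. \tag{23}$$

*Step 4: conclusion.* Suppose that $e_n(\sigma)=O(n^{-(s-1)/(d-1)})$ for some sigmoid $\sigma$. Let $B$ be the ball of radius $Y$ centred at $0$. By uniform convergence, ${\rm dist}_{L^2(B)}(f,\mathcal R_n)$ obeys the same bound. Lemma 5.2 then gives
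$${\rm dist}_{L^2(B)}(f,\mathcal P_K)=O(K^{-(s-1)}).$$
The best polynomial approximation of $f$ is radial, so it is a polynomial in $\|x\|$. Restrict it to the shell $Y/4\le\|x\|\le3Y/4$ and use (22). We obtain univariate polynomials $P_K$ of degree at most $K$ with
$$\|\Phi'-P_K\|_{L^2(-1,2)}=O(K^{-(s-1)}).$$

Write $\Phi'=P_1+\sum_{i\ge0}D_i$, where $D_i=P_{2^{i+1}}-P_{2^i}$. Bernstein's inequality states that
$$\|P^{(m-1)}\|_{L^2(0,3/2)}\le CK^{m-1}\|P\|_{L^2(-1,2)}$$
for every polynomial $P$ of degree at most $K$. For $0<\eta\le1/(4m)$, it gives
$$\|\Delta_\eta^{m-1}D_i\|_{L^2(0,5/4)}\le C\,2^{-i(s-1)}\min\{1,(2^i\eta)^{m-1}\}.$$
Since $m>s>2$, we have $\Delta_\eta^{m-1}P_1=0$, and summation over $i$ yields
$$\|\Delta_\eta^{m-1}\Phi'\|_{L^2(0,5/4)}\le C\eta^{s-1}.$$
As $\Delta^m_\eta\Phi(z)=\int_0^\eta\Delta_\eta^{m-1}\Phi'(z+w)\,dw$, we conclude that $\|\Delta_\eta^m\Phi\|_{L^2(0,1)}\le C\eta^s$.

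Take $\eta=\eta_j$, compare with (23), and let $j\to\infty$. This gives $p^L/4\le\Lambda^{-s}$, which contradicts (21). □

## References

[1] A. Araujo. The once but not twice differentiability of the policy function. *Econometrica*, 59:1383–1393, 1991.

[2] L. Blume, D. Easley, and M. O'Hara. Characterization of optimal plans for stochastic dynamic programs. *Journal of Economic Theory*, 28:221–234, 1982.

[3] M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40:26–39, 1986.

[4] G. Gnecco and M. Sanguineti. Neural approximations of the solutions to a class of stochastic optimal control problems.

[5] G. He, D. Filipović, and L. Gonon. Random feature neural networks for stochastic optimal control. arXiv:2611.30804, 2026.

[6] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

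[7] V. N. Konovalov, D. Leviatan, and V. E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *Journal of Approximation Theory*, 152:20–51, 2008.

[8] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. arXiv:2106.10497, 2021.

[9] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.

[10] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177, 1996.

[11] S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. arXiv:1912.06734, 2019.

[12] P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30:155–189, 1998.

[13] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

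[14] M. S. Santos. Smoothness of the policy function in discrete time economic models. *Econometrica*, 59:1365–1382, 1991.

[15] M. S. Santos. On high-order differentiability of the policy function. *Economic Theory*, 3:565–570, 1993.

[16] S. Shin, S. Na, and M. Anitescu. Near-optimal performance of stochastic predictive control. arXiv:2210.08599, 2022.

[17] S. Wang, J. Blanchet, and P. Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.
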